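\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathsf{T}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hP}{\hat{\mathcal{P}}}
\newcommand{\hQ}{\hat{\mathcal{Q}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tc}{\Theta_{\mathrm{c}}}
\newcommand{\To}{\Theta_{\mathrm{o}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{When $\cH_2$-optimal moment matching attains the accuracy of balanced truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare balanced truncation with moment matching at the mirrored poles of the reduced system, that is, with the fixed points of the iterative rational Krylov algorithm. For a stable system of order $n$ with Hankel singular values $\sigma_i$ let $\chi_r=(\sum_{i>r}\sigma_i)(\sum_{i\le r}\sigma_i^{-1})$. If $\chi_r<1/20$, there is a stable, locally attracting fixed point of order $r$ whose $\cH_\infty$ error is at most twice the error bound of balanced truncation, for any number of inputs and outputs. Up to absolute constants, this criterion describes the worst case. In particular, for any distinct Hankel singular values with $\sigma_{i+1}>\sigma_i/8$ there are systems for which the error of every fixed point is at least almost twice the sum of the $n-r$ \emph{largest} values. We also show that balanced truncation itself need not interpolate anywhere in the closed right half-plane, however small $\chi_r$ is.
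\end{abstract}

\section{Introduction}\label{sec:intro}
Let a stable and minimal linear system
\begin{equation}\label{eq:lti}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)
\end{equation}
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$ be given. Stable means that the spectrum of $A$ lies in the open left half-plane. We want to replace the transfer function $G(s)=C(sI-A)^{-1}B$ by
\[
\hat G(s)=\hat C(sI-\hat A)^{-1}\hat B,\qquad \hat A=W^\T AV,\quad \hat B=W^\T B,\quad \hat C=CV,
\]
where $V,W\in\mathbb R^{n\times r}$, $W^\T V=I$ and $r<n$.

For $m=p=1$, Bertram and Fa{\ss}bender \cite{BF20} approximate the gramians of \eqref{eq:lti} by Runge-Kutta methods and balance the system with the resulting factors. If no singular value is discarded, the reduced system matches moments at points given by the Butcher tableaus and the step sizes. They ask what becomes of these expansion points under truncation. Since it is truncation that carries the error bound, the question has two parts. Does the truncated system still interpolate at meaningful points? And can an untruncated, interpolating system be as accurate?

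The natural candidates for the points are the mirror images of the reduced poles, which occur in the $\cH_2$ optimality conditions \cite{ML67,GAB08}. The corresponding reduced systems are often observed to be as accurate as balanced truncation in the $\cH_\infty$ norm \cite[Sec.~2.1]{FBG13}. To our knowledge, no a priori bound in terms of the Hankel singular values has been available to support this observation. We give such a bound and show where it ends. With the Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$ put
\begin{equation}\label{eq:chi}
t_k=\sum_{i>k}\sigma_i,\qquad w_k=\sum_{i\le k}\frac1{\sigma_i},\qquad \chi_k=t_kw_k,\qquad 0\le k<n .
\end{equation}
If $\chi_r<1/20$, then some locally $\cH_2$-optimal system of order $r$ has $\cH_\infty$ error at most $2t_r(1+O(\chi_r))$, and never more than $4t_r$ (Theorem~\ref{thm:upper}). Without such a condition, \emph{all} reduced systems that satisfy the optimality conditions can be worse than balanced truncation by a factor exponential in $r$ (Theorem~\ref{thm:head}). For any prescribed $\sigma_1>\dots>\sigma_r$ and $t_r$, the numbers $\chi_k$ give upper and lower bounds for the worst case that differ only in absolute constants, one of them the threshold (Theorem~\ref{thm:profile}). The systems in our lower bounds are symmetric and have widely spread poles.

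The first part of the question has a negative answer. Every stable scalar reduced system is the balanced truncation of a system with arbitrarily small $t_r$ which it does not interpolate anywhere in the closed right half-plane (Theorem~\ref{thm:nowhere}).

\subsection{Balanced truncation}\label{sec:bt}
The gramians $\cP$ and $\cQ$ are the solutions of
\begin{equation}\label{eq:lyap}
A\cP+\cP A^\T+BB^\T=0,\qquad A^\T\cQ+\cQ A+C^\T C=0 .
\end{equation}
For any factorizations $\cP=Z_{\mathrm c}Z_{\mathrm c}^\T$ and $\cQ=Z_{\mathrm o}Z_{\mathrm o}^\T$, the nonzero singular values of $Z_{\mathrm o}^\T Z_{\mathrm c}$ are the Hankel singular values of $G$. If $\sigma_r>\sigma_{r+1}$, the balanced truncation $G_r$ is obtained by letting $V$ and $W$ span the dominant right and left invariant subspaces of $\cP\cQ$ of dimension $r$. Both statements hold for nonminimal stable realizations as well, see \cite{Ant05}.

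In balanced coordinates $\cP=\cQ=\diag(\Sigma_1,\Sigma_2)$ with $\Sigma_1=\diag(\sigma_1,\dots,\sigma_r)$. If $A$, $B$, $C$ are partitioned accordingly and $\sigma_r>\sigma_{r+1}$, then $A_{11}$ and $A_{22}$ are stable and $(A_{11},B_1,C_1)$ is a minimal realization of $G_r$ \cite{PS82}. Moreover \cite{Enn84,Glo84},
\begin{equation}\label{eq:tail}
\|G-G_r\|_\infty\le 2t_r,\qquad \|G\|_\infty\le 2t_0,
\end{equation}
where $\|\cdot\|_\infty$ is the supremum of the spectral norm on the imaginary axis.

\subsection{Moment matching at the mirrored poles}\label{sec:mm}
We use the inner product $\langle F,G\rangle=\frac1{2\pi}\int_{\mathbb R}\tr\bigl(F(i\omega)^\He G(i\omega)\bigr)\,\mathrm d\omega$ with norm $\|\cdot\|_2$, and $\cH_2$ denotes the Hardy space of transfer functions with real impulse response. A strictly proper rational function with all poles in the open right half-plane is called antistable. It is orthogonal to $\cH_2$.

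The real, stable, strictly proper $p\times m$ transfer functions of McMillan degree $r$ form a smooth manifold $\cM_r$ of dimension $r(m+p)$, the quotient of the set of stable minimal triples by similarity. We call $\hat G\in\cM_r$ a \emph{stationary model} of $G$ if it is a critical point of $\|G-\hat G\|_2^2$ on $\cM_r$. The zero function is the stationary model of order $0$.

Let $(\hat A,\hat B,\hat C)$ be a minimal realization of $\hat G\in\cM_r$ with gramians $\hP$, $\hQ$, and define $V$, $W$ by
\begin{equation}\label{eq:sylv}
AV\hP+V\hP\hat A^\T+B\hat B^\T=0,\qquad A^\T W\hQ+W\hQ\hat A+C^\T\hat C=0 .
\end{equation}
By Wilson's conditions \cite{Wil70,GAB08}, $\hat G$ is stationary if and only if
\begin{equation}\label{eq:wilson}
CV=\hat C,\qquad W^\T B=\hat B,\qquad W^\T V=I .
\end{equation}
For $m=p=1$ and simple poles $\hat\lambda_i$ this says that $\hat G$ matches two moments of $G$ at each point $-\hat\lambda_i$. In general the interpolation is tangential.

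One step of the iterative rational Krylov algorithm (IRKA) \cite{GAB08} maps $\hat G$ to
\begin{equation}\label{eq:irka}
\hat G^+(s)=CV\bigl(W^\T(sI-A)V\bigr)^{-1}W^\T B .
\end{equation}
Its fixed points in $\cM_r$ are the stationary models. The best $\cH_\infty$ error among all of them, regardless of how they are found, is
\[
\cE_r(G)=\inf\bigl\{\|G-\hat G\|_\infty:\ \hat G\text{ is a stationary model of $G$ of order at most }r\bigr\}.
\]

\subsection{Organization of paper}
In Section~\ref{sec:gram} we split the gramians at a stationary model and derive an inequality for its error. Section~\ref{sec:bounds} contains the upper and lower bounds for $\cE_r$. The expansion points of balanced truncation are treated in Section~\ref{sec:nowhere}. Related work is discussed in Section~\ref{sec:connect}, and Section~\ref{sec:examples} evaluates the bounds for some sequences of Hankel singular values.

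\section{The gramians at a stationary model}\label{sec:gram}
In this section $A$ is stable, but $(A,B,C)$ need not be minimal.

\subsection{Splitting the gramians}
For $\hat G\in\cM_r$ and $V$, $W$ from \eqref{eq:sylv} let $\Phi(s)=(sI-\hat A)^{-1}$ and
\begin{align*}
B_\perp&=B-V\hat B, & \cP_\perp&=\cP-V\hP V^\T, & \Tc&=I-\hat B^\T\hP^{-1}\Phi\hat B,\\
C_\perp&=C-\hat CW^\T, & \cQ_\perp&=\cQ-W\hQ W^\T, & \To&=I-\hat C\Phi\hQ^{-1}\hat C^\T .
\end{align*}
The Lyapunov equations for $\hP$ and $\hQ$ show that $\Tc$ and $\To$ are unitary on the imaginary axis, and that
\begin{equation}\label{eq:anti}
\Phi\hat B\Tc^{-1}=(sI+\hP\hat A^\T\hP^{-1})^{-1}\hat B,\qquad
\To^{-1}\hat C\Phi=\hat C(sI+\hQ^{-1}\hat A^\T\hQ)^{-1}.
\end{equation}
Both functions in \eqref{eq:anti} are antistable. For $m=p=1$ we have $\Tc=\To=\det(sI+\hat A)/\det(sI-\hat A)$.

The same Lyapunov equations turn \eqref{eq:sylv} into
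\begin{equation}\label{eq:AV}
AV=V\hat A-B_\perp\hat B^\T\hP^{-1},\qquad W^\T A=\hat AW^\T-\hQ^{-1}\hat C^\T C_\perp ,
\end{equation}
and therefore
\begin{equation}\label{eq:res}
B=(sI-A)V\Phi\hat B+B_\perp\Tc,\qquad C=\hat C\Phi W^\T(sI-A)+\To C_\perp .
\end{equation}
From \eqref{eq:AV} we also get
\[
AV\hP V^\T+V\hP V^\T A^\T=-V\hat B\hat B^\T V^\T-B_\perp\hat B^\T V^\T-V\hat BB_\perp^\T=B_\perp B_\perp^\T-BB^\T ,
\]
and a dual identity for $W\hQ W^\T$. Hence $\cP_\perp$ and $\cQ_\perp$ are the gramians of the residual system
\[
F(s)=C_\perp(sI-A)^{-1}B_\perp .
\]
In particular they are positive semidefinite.

\begin{lemma}\label{lem:factor}
If $\hat G$ is stationary, then $\hat A=W^\T AV$ and
\begin{equation}\label{eq:factor}
C(sI-A)^{-1}B_\perp=\To F,\qquad G-\hat G=\To F\Tc .
\end{equation}
Furthermore,
\begin{equation}\label{eq:cross}
V^\T\cQ_\perp V\preceq\|F\|_\infty^2\,\hP^{-1},\qquad W^\T\cP_\perp W\preceq\|F\|_\infty^2\,\hQ^{-1}.
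\end{equation}
\end{lemma}
\begin{proof}
The conditions \eqref{eq:wilson} give $W^\T B_\perp=0$ and $C_\perp V=0$, so $\hat A=W^\T AV$ by \eqref{eq:AV}. Multiplying the second equation in \eqref{eq:res} by $(sI-A)^{-1}B_\perp$ from the right and the first one by $C(sI-A)^{-1}$ from the left yields \eqref{eq:factor}.

By \eqref{eq:AV} we have $(sI-A)V=V(sI-\hat A)+B_\perp\hat B^\T\hP^{-1}$. Multiply by $C_\perp(sI-A)^{-1}$ from the left and by $\Phi$ from the right to obtain
\[
C_\perp(sI-A)^{-1}V=-F\,\hat B^\T\hP^{-1}\Phi .
\]
The observability gramian of $(\hat A,\hat B^\T\hP^{-1})$ is $\hP^{-1}$. Thus for $\xi\in\mathbb R^r$
\[
\xi^\T V^\T\cQ_\perp V\xi=\|C_\perp(sI-A)^{-1}V\xi\|_2^2\le\|F\|_\infty^2\,\xi^\T\hP^{-1}\xi .
\]
The second inequality in \eqref{eq:cross} is the first one for the transposed system.
\end{proof}

\subsection{An inequality for the error}
Let $z=z(G,\hat G)$ be the sum of the Hankel singular values of $F$, that is, the nuclear norm of $\cQ_\perp^{1/2}\cP_\perp^{1/2}$. The next lemma is the key to the upper bound. It shows that for small $\chi_r$ the number $z$ avoids a whole interval.

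\begin{lemma}\label{lem:key}
Let $\sigma_r>0$ and let $\hat G\in\cM_r$ be stationary, with smallest Hankel singular value $\hat\sigma_r$. Then
\[
\|G-\hat G\|_\infty\le 2z,\qquad \hat\sigma_r\ge\sigma_r-3z,\qquad z\le t_r+5w_rz^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:factor}, and by \eqref{eq:tail} applied to $F$, we have $\|G-\hat G\|_\infty=\|F\|_\infty\le2z$.

The matrices $Z_{\mathrm c}=[V\hP^{1/2},\ \cP_\perp^{1/2}]$ and $Z_{\mathrm o}=[W\hQ^{1/2},\ \cQ_\perp^{1/2}]$ are factors of $\cP$ and $\cQ$. So the nonzero singular values of
\[
H=Z_{\mathrm o}^\T Z_{\mathrm c}=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{bmatrix}
=\begin{bmatrix}\hQ^{1/2}\hP^{1/2}&\hQ^{1/2}W^\T\cP_\perp^{1/2}\\ \cQ_\perp^{1/2}V\hP^{1/2}&\cQ_\perp^{1/2}\cP_\perp^{1/2}\end{bmatrix}
\]
are the Hankel singular values of $G$, and those of $H_{11}$ are the Hankel singular values of $\hat G$. In the spectral norm, $\|H_{22}\|\le z$, and $\|H_{12}\|,\|H_{21}\|\le2z$ by \eqref{eq:cross}. Hence $\|H-\diag(H_{11},0)\|\le3z$, and Weyl's inequality gives the second claim.

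Write the singular value decomposition as $H=\sum_i\sigma_iu_iv_i^\T$. Partition $u_i=(u_i',u_i'')$ and $v_i=(v_i',v_i'')$ like $H$, and let $\alpha_i\in[0,1]$ be defined by $2\alpha_i^2=\|u_i''\|^2+\|v_i''\|^2$. Taking norms in
\[
\sigma_i\begin{bmatrix}u_i''\\v_i''\end{bmatrix}
=\begin{bmatrix}H_{21}v_i'\\H_{12}^\T u_i'\end{bmatrix}+\begin{bmatrix}H_{22}v_i''\\H_{22}^\T u_i''\end{bmatrix}
\]
we find $\sigma_i\alpha_i\le2z(1-\alpha_i^2)^{1/2}+z\alpha_i\le\sqrt5\,z$. Since $z$ is the nuclear norm of $H_{22}=\sum_i\sigma_iu_i''(v_i'')^\T$,
\[
z\le\sum_i\sigma_i\alpha_i^2\le\sum_{i\le r}\frac{5z^2}{\sigma_i}+\sum_{i>r}\sigma_i .\qedhere
\]
\end{proof}

\subsection{The second variation}
A small $\cH_\infty$ error forces a stationary model to be a nondegenerate minimizer.

\begin{lemma}\label{lem:hess}
Let $\hat G\in\cM_r$ be stationary with $q=2\|G-\hat G\|_\infty/\hat\sigma_r<1$. Then the Hessian of the squared $\cH_2$ error on $\cM_r$ is positive definite at $\hat G$, and the Jacobian of the IRKA map \eqref{eq:irka} at $\hat G$ has spectral radius at most $q$.
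\end{lemma}
\begin{proof}
Choose the realization with $\hP=I$, so that $\hat A+\hat A^\T+\hat B\hat B^\T=0$ and $\hQ\succeq\hat\sigma_r^2I$. For small $\zeta=(K,L)\in\mathbb R^{p\times r}\times\mathbb R^{r\times m}$ let
\begin{align*}
\hat G_\zeta&=(\hat C+K)(sI-\hat A+L\hat B^\T)^{-1}(\hat B+L)\\
&=(\hat C+K)\bigl(\Phi\hat B+(sI-\hat A+L\hat B^\T)^{-1}L\Tc\bigr).
\end{align*}
Then $\hat G_\zeta=\hat G+D_1+D_2+O(\|\zeta\|^3)$ in $\cH_2$, where
\[
D_1=K\Phi\hat B+\hat C\Phi L\Tc,\qquad D_2=(K\Phi L-\hat C\Phi L\hat B^\T\Phi L)\Tc .
\]
By \eqref{eq:anti} the two terms of $D_1$ are orthogonal to each other and to $\To\cH_2\Tc$. In particular
\begin{equation}\label{eq:D1}
\|D_1\|_2^2=\|K\|_F^2+\tr(L^\T\hQ L)\ge\|K\|_F^2+\hat\sigma_r^2\|L\|_F^2 .
\end{equation}
So $\zeta$ is a local coordinate on $\cM_r$, and the tangent space at $\hat G$ is orthogonal to $\To\cH_2\Tc$. Stationarity has not been used so far.

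On the imaginary axis $\Phi+\Phi^\He=\Phi\hat B\hat B^\T\Phi^\He$, which implies $\Tc\hat B^\T\Phi^\He=-\hat B^\T\Phi$. These two identities give
\[
D_2\Tc^{-1}=D_1\hat B^\T\Phi^\He L-K\Phi^\He L .
\]
The last term is antistable, whereas $E=G-\hat G$ satisfies $E\Tc^{-1}=\To F\in\cH_2$. As $\|\hat B^\T\Phi^\He L\|_2=\|L\|_F$, the Cauchy-Schwarz inequality and \eqref{eq:D1} yield
\begin{equation}\label{eq:D2}
2|\langle E,D_2\rangle|=2|\langle\To F,D_1\hat B^\T\Phi^\He L\rangle|\le2\|E\|_\infty\|D_1\|_2\|L\|_F\le q\|D_1\|_2^2 .
\end{equation}
The quadratic term of $\|G-\hat G_\zeta\|_2^2$ is $\|D_1\|_2^2-2\langle E,D_2\rangle$. This proves the first claim.

Near $\hat G$ the IRKA map is a smooth map into $\cM_r$, because $W^\T V$ is close to $I$. For any model in this neighborhood we have $G-\hat G^+=CMB$ with
\[
M=(sI-A)^{-1}-V\bigl(W^\T(sI-A)V\bigr)^{-1}W^\T .
\]
Since $M(sI-A)V=0$ and $W^\T(sI-A)M=0$, equation \eqref{eq:res} gives $G-\hat G^+=\To C_\perp MB_\perp\Tc$. The new error is thus orthogonal to the tangent space at the old model. In coordinates,
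\[
\langle G-\hat G_{\zeta^+},\,\partial\hat G_\zeta[\xi]\rangle=0\quad\text{for all }\xi .
\]
Differentiating at $\zeta=0$ shows that the Jacobian $\mathcal J$ satisfies
\[
\langle D_1(\mathcal J\zeta),D_1(\xi)\rangle=\langle E,\partial^2\hat G_0[\zeta,\xi]\rangle .
\]
The right-hand side is symmetric and equals $2\langle E,D_2(\zeta)\rangle$ for $\xi=\zeta$. Hence $\mathcal J$ is self-adjoint for the inner product $\langle D_1(\cdot),D_1(\cdot)\rangle$, with norm at most $q$ by \eqref{eq:D2}.
\end{proof}

\section{Error bounds for stationary models}\label{sec:bounds}

\subsection{The upper bound}
We shall switch on the discarded Hankel singular values gradually and follow a stationary model, starting from the balanced truncation. The following lemma, which uses the argument of \cite{PS82}, keeps the intermediate systems stable.

\begin{lemma}\label{lem:stable}
Let $\Sigma_1$, $\Sigma_2$ be positive diagonal matrices without a common diagonal entry. If $\Sigma=\diag(\Sigma_1,\Sigma_2)$ solves both equations in \eqref{eq:lyap} and the blocks $A_{11}$, $A_{22}$ are stable, then $A$ is stable.
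\end{lemma}
\begin{proof}
By \eqref{eq:lyap} no eigenvalue of $A$ has positive real part. Suppose $Ax=i\omega x$ with $\omega\in\mathbb R$ and $x\neq0$. The second equation gives $Cx=0$ and then $A^\T\Sigma x=-i\omega\Sigma x$. The first one now gives $B^\T\Sigma x=0$ and $A\Sigma^2x=i\omega\Sigma^2x$. So the eigenspace of $i\omega$ is invariant under $\Sigma^2$ and contains an eigenvector of $\Sigma^2$. This vector is supported in one of the two blocks, which makes $i\omega$ an eigenvalue of $A_{11}$ or $A_{22}$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the system \eqref{eq:lti} have any number of inputs and outputs, let $1\le r<n$ and assume $\chi_r<1/20$. Then $G$ has a stationary model $\hat G\in\cM_r$ with
\begin{equation}\label{eq:upper}
\|G-\hat G\|_\infty\le\frac{4}{1+\sqrt{1-20\chi_r}}\;\sum_{i>r}\sigma_i .
\end{equation}
It is a strict local minimizer of the $\cH_2$ error, and IRKA converges to it locally with asymptotic rate at most $12t_r/\sigma_r<3/5$.
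\end{theorem}
\begin{proof}
The assumption implies $\sigma_r>\sigma_{r+1}$. Take balanced coordinates. For $\tau\in[0,1]$ let
\[
\Sigma_\tau=\diag(\Sigma_1,\tau^2\Sigma_2),\qquad B_\tau=\begin{bmatrix}B_1\\ \tau B_2\end{bmatrix},\qquad C_\tau=\begin{bmatrix}C_1&\tau C_2\end{bmatrix}.
\]
Let $A_\tau$ have the diagonal blocks $A_{11}$, $A_{22}$, and determine its other blocks from
\begin{align*}
\tau^2A_{12}(\tau)\Sigma_2+\Sigma_1A_{21}(\tau)^\T&=-\tau B_1B_2^\T,\\
\Sigma_1A_{12}(\tau)+\tau^2A_{21}(\tau)^\T\Sigma_2&=-\tau C_1^\T C_2 .
\end{align*}
Entry by entry these are $2\times2$ systems with determinants $\tau^4\sigma_j^2-\sigma_i^2\ne0$, $i\le r<j$. Hence $A_\tau$ is smooth in $\tau$, equals $A$ for $\tau=1$ and is block diagonal for $\tau=0$. By construction $\Sigma_\tau$ solves both Lyapunov equations for $(A_\tau,B_\tau,C_\tau)$. With Lemma~\ref{lem:stable} we see that $A_\tau$ is stable for all $\tau\in[0,1]$. The transfer function $G^\tau$ of this system has the leading Hankel singular values $\sigma_1,\dots,\sigma_r$ and the tail $\tau^2t_r$. Moreover $G^0=G_r$ and $G^1=G$.

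Consider the set
\[
\mathcal S=\Bigl\{(\tau,\hat G)\in[0,1]\times\cM_r:\ \hat G\text{ is stationary for }G^\tau,\ z(G^\tau,\hat G)<\frac1{10w_r}\Bigr\}.
\]
The number $1/(10w_r)$ lies strictly between the two roots of $z=t_r+5w_rz^2$. By Lemma~\ref{lem:key} and $w_r\ge1/\sigma_r$, every point of $\mathcal S$ therefore satisfies
\begin{equation}\label{eq:apriori}
z\le z_-:=\frac{2t_r}{1+\sqrt{1-20\chi_r}}<\frac1{10w_r},\qquad \hat\sigma_r\ge\frac7{10}\sigma_r,\qquad
q\le\frac{40z}{7\sigma_r}\le\frac{12t_r}{\sigma_r}<\frac35 .
\end{equation}
By Lemma~\ref{lem:hess} the Hessian is nonsingular at these points. Since $z$ is continuous, the implicit function theorem shows that the projection $\mathcal S\to[0,1]$ is a local homeomorphism.

Next we show that $\mathcal S$ is compact. Take a sequence in $\mathcal S$ and use balanced realizations of its models. Their gramians $\hP=\hQ=\hat\Sigma$ satisfy $\frac7{10}\sigma_rI\preceq\hat\Sigma\preceq\sigma_1I$, where the upper bound follows from $\|H_{11}\|\le\|H\|$ in the proof of Lemma~\ref{lem:key}. As $V\hat\Sigma V^\T\preceq\Sigma_\tau$ and $W\hat\Sigma W^\T\preceq\Sigma_\tau$, the matrices $V$ and $W$ are bounded. So are $\hat A=W^\T A_\tau V$, $\hat B$ and $\hat C$. Along a subsequence all these quantities and $\tau$ converge. The limits satisfy \eqref{eq:sylv}, \eqref{eq:wilson} and the reduced Lyapunov equations with a positive definite $\hat\Sigma$.

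If the limit $\hat A$ were not stable, there would be $\xi\ne0$ and $\omega\in\mathbb R$ with $\hat A^\T\xi=i\omega\xi$ and $\hat B^\T\xi=0$. Then $(A_\tau+i\omega I)V\hat\Sigma\xi=0$ by \eqref{eq:sylv}, so $V\hat\Sigma\xi=0$, which contradicts $W^\T V=I$. Thus the limit is a stationary model in $\cM_r$. It satisfies $z\le z_-$ and belongs to $\mathcal S$.

It follows that the number of points of $\mathcal S$ above $\tau$ is independent of $\tau$. For $\tau=0$ Lemma~\ref{lem:key} gives $z\le5w_rz^2\le z/2$, hence $z=0$ and $\hat G=G_r$. Conversely $(0,G_r)\in\mathcal S$, because $F=0$ there. So there is exactly one point above $\tau=1$, and all claims follow from \eqref{eq:apriori} and Lemmas~\ref{lem:key} and~\ref{lem:hess}.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}
Let $\sigma_1>\dots>\sigma_n>0$ be given. For small $\delta>0$ put $\nu_j=\delta^{-2j}$ and
\[
G^{[\delta]}(s)=\sum_{j=1}^n\frac{2c_j\nu_j}{s+\nu_j},\qquad A=-\diag(\nu_j),\qquad B=C^\T=\bigl(\sqrt{2c_j\nu_j}\,\bigr)_{j=1}^n .
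\]
Both gramians of this symmetric system have the diagonal entries $c_j$ and the off-diagonal entries $2\sqrt{c_ic_j}\,\delta^{|i-j|}/(1+\delta^{2|i-j|})$. By the implicit function theorem at $\delta=0$ we can choose $c_j=c_j(\delta)\to\sigma_j$ such that the Hankel singular values of $G^{[\delta]}$ are exactly $\sigma_1,\dots,\sigma_n$. The large values belong to the slow modes.

\begin{lemma}\label{lem:chain}
Let $\delta$ tend to zero along a sequence, and let $\hat G^{[\delta]}$ be a stationary model of $G^{[\delta]}$ of order at most $r$. Then there are a set $\mathcal I\subseteq\{1,\dots,n\}$ with at most $r$ elements and numbers $z_0\ge z_1\ge\dots\ge z_n=0$ such that
\[
\limsup\|G^{[\delta]}-\hat G^{[\delta]}\|_\infty\ge2z_0
\]
and the following statements hold.
\begin{enumerate}
\item[(i)] If $j\notin\mathcal I$, then $z_{j-1}=z_j+\sigma_j$.
\item[(ii)] If $j\in\mathcal I$, then $z_j\le\sigma_j/8$.
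\item[(iii)] If $j\in\mathcal I$ and $z_j>0$, then $1/z_j-1/z_{j-1}\ge4/\sigma_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\delta$ first. Since the system is symmetric, the second equation in \eqref{eq:sylv} is the first one for the realization $(\hat A^\T,\hat C^\T,\hat B^\T)$ of the same model. Hence $V$ and $W$ have the same range and $\hat A=(V^\T V)^{-1}V^\T AV$ is diagonalizable with real eigenvalues. By minimality these are distinct. Denote them by $-a_l$. Then $\Tc=\To=\theta$ with
\[
\theta(s)=\prod_l\frac{s-a_l}{s+a_l}.
\]
For the model of order $0$ we put $\theta=1$.

Divide the first equation in \eqref{eq:res} by $\theta(s)=1/\theta(-s)$ and evaluate its $j$th row at $s=-\nu_j$. In view of \eqref{eq:anti}, this shows that the $j$th entry of $B_\perp$ is $\theta(\nu_j)$ times that of $B$. The same holds for $C_\perp$. With $e_j=c_j\theta(\nu_j)^2$, equation \eqref{eq:factor} gives
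\begin{equation}\label{eq:dc}
G^{[\delta]}(0)-\hat G^{[\delta]}(0)=2\sum_je_j,\qquad \sum_j\frac{c_j\nu_j\theta(\nu_j)}{\nu_j+a_l}=0\quad\text{for all }l .
\end{equation}
Let $a$ be one of the $a_l$, and let $\theta_a$ be $\theta$ without the factor belonging to $a$. The function $\theta_a(s)/(s+a)$ is a linear combination of the functions $1/(s+a_l)$. Therefore
\begin{equation}\label{eq:balance}
\sum_{i=1}^nc_i\,\theta_a(\nu_i)^2\,\frac{\nu_i(\nu_i-a)}{(\nu_i+a)^2}=0 .
\end{equation}

Pass to a subsequence along which the order is constant and all ratios $a_l/\nu_j$ converge in $[0,\infty]$. Then the $e_j$ converge too, and we put $z_j=\lim\sum_{i>j}e_i$. The bound on the error follows from \eqref{eq:dc}. Let $\mathcal I$ consist of those $j$ for which some ratio $a_l/\nu_j$ has a finite positive limit. Each pole accounts for at most one such $j$. If $j\notin\mathcal I$, then $\theta(\nu_j)^2\to1$, which is (i).

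Let $j\in\mathcal I$, with $a/\nu_j\to\alpha\in(0,\infty)$ and $c_j\theta_a(\nu_j)^2\to\beta\in[0,\sigma_j]$. In \eqref{eq:balance} the terms with $i<j$ tend to zero, and those with $i>j$ have the same limits as the $e_i$. Hence
\[
z_j=\beta\,\frac{\alpha-1}{(\alpha+1)^2},\qquad z_{j-1}=z_j+\beta\,\frac{(\alpha-1)^2}{(\alpha+1)^2}=\alpha z_j .
\]
The maximum of $(\alpha-1)/(\alpha+1)^2$ is $1/8$, which proves (ii). If $z_j>0$, then $\beta>0$ and $1/z_j-1/z_{j-1}=(\alpha+1)^2/(\alpha\beta)\ge4/\sigma_j$.
\end{proof}

Statement (ii) says that a neglected fast mode keeps the reduced poles away from a slower mode, unless the latter is at least eight times as large. This effect propagates down to the slowest mode.

\begin{theorem}\label{thm:head}
Let $\sigma_1>\dots>\sigma_n>0$ satisfy $\sigma_{i+1}>\sigma_i/8$ for all $i<n$, and let $\varepsilon>0$. Then there is a system with $m=p=1$, $A=A^\T$, $B=C^\T$ and these Hankel singular values such that
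\[
\cE_r(G)\ge2(\sigma_1+\dots+\sigma_{n-r})-\varepsilon\qquad\text{for all }r<n .
\]
\end{theorem}
\begin{proof}
We claim that $G^{[\delta]}$ has this property for all small $\delta$. Otherwise there are an $r<n$ and a sequence as in Lemma~\ref{lem:chain} whose errors are below the stated bound. If $j\notin\mathcal I$ and $j>1$, then $z_{j-1}\ge\sigma_j>\sigma_{j-1}/8$ by (i), so $j-1\notin\mathcal I$ by (ii). Since at least $n-r$ indices lie outside $\mathcal I$, the indices $1,\dots,n-r$ do. Thus $z_0\ge\sigma_1+\dots+\sigma_{n-r}$, a contradiction.
\end{proof}

We now combine both bounds. Note that $\sigma_1,\dots,\sigma_r$ and $t_r$ determine $t_k$ and $\chi_k$ for all $k\le r$, and that $\chi_0=0$.

\begin{theorem}\label{thm:profile}
Let $\sigma_1>\dots>\sigma_r>0$ and $t_r>0$ be arbitrary, and for $c>0$ let $k(c)$ be the largest $k\in\{0,\dots,r\}$ with $\chi_k<c$. Then
\[
t_{k(1)}\ \le\ \sup_G\cE_r(G)\ \le\ 4\,t_{k(1/20)},
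\]
where the supremum is taken over the stable systems of any order with these leading Hankel singular values and this tail sum. The lower bound already holds for symmetric systems with $m=p=1$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} for the order $k(1/20)$, or \eqref{eq:tail} if this order is zero.

For the lower bound choose $n$ and $\sigma_{r+1}>\dots>\sigma_n>0$ with sum $t_r$, all smaller than $\min\{\sigma_r,t_r/(2r)\}$. It suffices to show that $2z_0\ge t_{k(1)}$ for every sequence in Lemma~\ref{lem:chain}. As $\mathcal I$ has at most $r$ elements, (i) gives $z_r\ge t_r/2>0$.

For $i\le r$ let $d_i=-\sigma_i$ if $i\in\mathcal I$ and $d_i=\sigma_i$ otherwise. Choose $k\in\{0,\dots,r\}$ such that $\sum_{k<i\le r}d_i$ is maximal. This sum is nonnegative, so the indices outside $\mathcal I$ carry at least half of $\sigma_{k+1}+\dots+\sigma_r$. By (i),
\begin{equation}\label{eq:zk}
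z_k\ge t_k/2 .
\end{equation}
Maximality also gives $\sum_{j<i\le k}d_i\le0$ for $0\le j<k$. The weights $\sigma_i^{-2}$ are positive and increase with $i$, so summation by parts yields $\sum_{i\le k}d_i\sigma_i^{-2}\le0$. In other words, the indices in $\mathcal I$ carry at least half of $w_k$. With (iii) we obtain
\[
w_k\le2\sum_{i\le k,\ i\in\mathcal I}\frac1{\sigma_i}\le\frac12\Bigl(\frac1{z_k}-\frac1{z_0}\Bigr)<\frac1{2z_k}.
\]
Together with \eqref{eq:zk} this means $\chi_k<1$. Hence $k\le k(1)$ and $2z_0\ge2z_k\ge t_k\ge t_{k(1)}$.
\end{proof}

\section{The expansion points of the truncated system}\label{sec:nowhere}
For small $\chi_r$ one might expect balanced truncation itself to interpolate near its mirrored poles. It does so to first order in a perturbation, as Step~3 of the following proof shows. Exact interpolation can nevertheless fail completely.

In this section $m=p=1$. We use two facts about scalar systems \cite{FN83,WK83}. The cross gramian $X$, defined by $AX+XA+BC=0$, satisfies $X^2=\cP\cQ$. And there is a balanced realization with $A^\T=JAJ$ and $C^\T=JB$ for a diagonal matrix $J$ with entries $\pm1$. In this realization $X=J\cP$.

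\begin{theorem}\label{thm:nowhere}
Let $r\ge1$, let $R\in\cM_r$ be scalar and let $\varepsilon>0$. Then there is a stable scalar system $G$ with $\sigma_r>\sigma_{r+1}$ and $t_r<\varepsilon$ whose balanced truncation is $G_r=R$, and for which
\begin{equation}\label{eq:nowhere}
\inf_{\operatorname{Re}s\ge0}\bigl|(s+1)\bigl(G(s)-G_r(s)\bigr)\bigr|>0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $(A_1,B_1,C_1)$ be a balanced realization of $R$ as above, with gramian $\Sigma_1$ and cross gramian $X_1=J\Sigma_1$. Put $\Phi=(sI-A_1)^{-1}$ and $\theta=\det(sI+A_1)/\det(sI-A_1)$. The tangent space $\mathcal T$ of $\cM_r$ at $R$ has dimension $2r$ and is orthogonal to $\theta^2\cH_2$ by the proof of Lemma~\ref{lem:hess}. So it is the orthogonal complement of $\theta^2\cH_2$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$.

\emph{Step 1: adding a slow state.} For $0<\lambda<\min\{\varepsilon,\sigma_r(R)\}$ let $N=(X_1+\lambda I)^{-1}$ and
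\[
A^\tau=\begin{bmatrix}A_1&-\tau NB_1\\-\tau C_1N&-\tau^2/(2\lambda)\end{bmatrix},\qquad
B^\tau=\begin{bmatrix}B_1\\ \tau\end{bmatrix},\qquad C^\tau=\begin{bmatrix}C_1&\tau\end{bmatrix}.
\]
The matrix $\diag(X_1,\lambda)$ solves the equation for the cross gramian of this triple, and the triple has the above symmetry with $\diag(J,1)$. Hence $\diag(\Sigma_1,\lambda)$ solves \eqref{eq:lyap}, and $A^\tau$ is stable for $\tau\ne0$ by Lemma~\ref{lem:stable}. By the Schur complement formula the transfer function is
\[
G^\tau=R+\frac{\tau^2\psi^2}{s+\tau^2\gamma},\qquad \psi=1-C_1N\Phi B_1,\qquad \gamma=\frac1{2\lambda}-C_1N\Phi NB_1 .
\]
For fixed $s$ the value $\psi(s)$ is rational in $\lambda$ and tends to $1$ as $\lambda\to\infty$. We can therefore fix $\lambda$ such that $\psi$ does not vanish at the zeros of $s\theta(s)$.

\emph{Step 2: a numerator without zeros.} We construct a real, stable, proper rational function $f$ which is bounded away from zero on $\operatorname{Re}s\ge0$ and for which
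\[
h=(f-\psi^2)/s\in\theta^2\cH_2 .
\]
Use the variable $x=(1-s)/(1+s)$, which takes the closed right half-plane and $\infty$ to the closed unit disk. The function $\psi^2$ is nonzero at the zeros of $s\theta^2$ and positive at the real ones. So there is a real polynomial $\ell(x)$ such that $e^{\ell}$ interpolates $\psi^2$ at these zeros, counting multiplicities. Write $e^\ell=\pi_0+\pi_1\varphi$, where $\pi_1$ is the node polynomial, $\pi_0$ is a real polynomial and $\varphi$ is entire. Replacing $\varphi$ by a Taylor polynomial of high degree keeps the interpolation and creates no zero in the closed disk. The result is $f$.

\emph{Step 3: truncation of a perturbed system.} For $g\in\mathcal T$ write $h+g=C_g(sI-A_2)^{-1}B_2$, with a fixed stable $A_2$, a fixed $B_2$, and $C_g$ affine in $g$. Realize $G^\tau+\eta(h+g)$ by
\[
\diag(A^\tau,A_2),\qquad\begin{bmatrix}B^\tau\\B_2\end{bmatrix},\qquad\begin{bmatrix}C^\tau&\eta C_g\end{bmatrix}.
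\]
For $\tau\neq0$ the cross gramian has the form
\[
X=\begin{bmatrix}\diag(X_1,\lambda)&\eta X_{12}\\X_{21}&\eta X_{22}\end{bmatrix}.
\]
The Sylvester equations for $X_{12}$, $X_{21}$ and $X_{22}$ remain uniquely solvable at $\tau=0$, because $A_2$ is stable. Thus $X$ is analytic in $(\tau,\eta,g)$ near the origin, where its $r$ dominant eigenvalues are separated from the others. Projection with the corresponding invariant subspaces gives a model $R(\tau,\eta,g)\in\cM_r$ that depends analytically on the parameters. For $\tau\ne0$ it is the balanced truncation of $G^\tau+\eta(h+g)$. Since $X$ is block triangular for $\eta=0$, we have $R(\tau,0,g)=R$.

We compute $\dot R=\partial_\eta R(0,0,g)$. For $\tau=0$ the added state is decoupled and can be deleted. The dominant subspaces are then spanned by the columns of $\left[\begin{smallmatrix}I\\Y+O(\eta)\end{smallmatrix}\right]$ and the rows of $[I,\ \eta Z+O(\eta^2)]$, where $Y=X_{21}X_1^{-1}$ and $Z=X_1^{-1}X_{12}$. Differentiating the projected transfer function gives
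\[
\dot R=C_gY\Phi B_1+C_1\Phi ZB_2-C_1\Phi Z(sI-A_2)Y\Phi B_1 ,
\]
and so
\begin{equation}\label{eq:first}
h+g-\dot R=\bigl(C_g-C_1\Phi Z(sI-A_2)\bigr)(sI-A_2)^{-1}\bigl(B_2-(sI-A_2)Y\Phi B_1\bigr).
\end{equation}
The equations for $X_{21}$ and $X_1$ imply $A_2Y-YA_1=-(B_2-YB_1)C_1X_1^{-1}$. The last factor in \eqref{eq:first} is therefore
\[
(B_2-YB_1)(1-C_1X_1^{-1}\Phi B_1)=(B_2-YB_1)\,\theta ,
\]
where we used $A_1+B_1C_1X_1^{-1}=-X_1A_1X_1^{-1}$. In the same way the first factor equals $\theta\,(C_g-C_1Z)$. Hence $h+g-\dot R\in\theta^2\cH_2$. As $\dot R\in\mathcal T$, we conclude that $\dot R=\Pi(h+g)=g$.

\emph{Step 4: restoring the truncation.} The map $\Psi(\tau,\eta,g)=\eta^{-1}\Pi\bigl(R(\tau,\eta,g)-R\bigr)$ is analytic near the origin, and $\Psi(0,0,g)=g$. By the implicit function theorem there are $g_\tau\in\mathcal T$ with $\Psi(\tau,\tau^2,g_\tau)=0$ and $g_\tau\to0$ as $\tau\to0$. Since $\Pi$ is injective on a neighborhood of $R$ in $\cM_r$, the balanced truncation of
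\[
G=G^\tau+\tau^2(h+g_\tau)
\]
is exactly $R$ for small $\tau>0$. The remaining eigenvalues of $X$ tend to $\lambda,0,\dots,0$, so $t_r\to\lambda<\varepsilon$. Finally,
\[
G-R=\tau^2\,\frac{f+sg_\tau+\tau^2\gamma\,(h+g_\tau)}{s+\tau^2\gamma}.
\]
On $\operatorname{Re}s\ge0$ the function $\gamma$ is bounded and the numerator of the fraction tends to $f$ uniformly. This proves \eqref{eq:nowhere} for small $\tau>0$.
\end{proof}

\section{Connection to other methods}\label{sec:connect}

\subsection{Runge-Kutta quadrature of the gramians}
Let $m=p=1$. The ranges of $V$ and $W$ in \eqref{eq:sylv} are the rational Krylov spaces for the points $-\hat\lambda_i$. By \cite[Lem.~2.2 and Sec.~4.2]{BF20} they are spanned by the approximate Cholesky factors from one Runge-Kutta step of size one, if the tableau of ADI type with diagonal entries $-1/\hat\lambda_i$ is used. A stationary model is thus an output of the untruncated algorithm of \cite{BF20} whose poles reproduce the tableau. For $\chi_r<1/20$, Theorem~\ref{thm:upper} provides an $r$-stage tableau for which that algorithm returns a stable system satisfying \eqref{eq:upper}.

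Now apply the truncated algorithm to a minimal realization of the system in Theorem~\ref{thm:nowhere}. It projects onto the dominant invariant subspaces of the product of the approximate gramians, and these subspaces depend continuously on the approximations. Hence \eqref{eq:nowhere} persists for every sufficiently accurate quadrature. The truncated system then has no expansion point in the closed right half-plane, and it does not match the first Markov parameter. Its finite interpolation points in the sense of \cite{GVV03} all lie in the open left half-plane. So the description of the expansion points in \cite[Thm.~3.1]{BF20} has no general counterpart under truncation that places them in the right half-plane, not even under a gap condition.

\subsection{$\cH_2$-optimal model reduction}
Relations between balancing and the $\cH_2$ optimality conditions go back to Hyland and Bernstein \cite{HB85}. Zulfiqar et al.\ \cite{ZSXS24} argue that balanced truncation nearly satisfies these conditions when the discarded Hankel singular values are negligible. Theorems~\ref{thm:upper} and~\ref{thm:profile} identify $\chi_r$ as the quantity that has to be small if an exact stationary model of similar $\cH_\infty$ accuracy is to be guaranteed.

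Several ingredients of Section~\ref{sec:gram} are known. The low-rank form of the Lyapunov residual appears in \cite{WP16,BF19}, and factorizations of the error with all-pass factors in \cite{BO98,WP16}. Criteria for a critical point to be a local minimum were developed for scalar functions in \cite{BSW01}. Local convergence of IRKA for symmetric systems is proved in \cite{FBG12}, and the description of an IRKA step by orthogonality to the tangent space is that of \cite{MBDG23}. What we add is the bound \eqref{eq:cross} on the coupling blocks and the closed inequality of Lemma~\ref{lem:key} that follows from it. This inequality involves neither the dimensions nor the location of the poles.

\section{Examples}\label{sec:examples}
Suppose first that $\sigma_{i+1}\le\rho\sigma_i$ for all $i$, with $\rho<1$. Then $\chi_r<\rho/(1-\rho)^2$. For $\rho\le1/22$ Theorem~\ref{thm:upper} applies at every order, and $\cE_r(G)\le4t_r$ for all $r<n$.

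On the other hand let $\sigma_i=\rho^i$ with $1/8<\rho<1$. For the systems of Theorem~\ref{thm:head} with small $\varepsilon$ we have
\[
\frac{\cE_r(G)}{2t_r}\ge(1-\rho)\rho^{-r}\qquad\text{for all }r<n .
\]
Even if only one state is removed, the error of every stationary model is at least $2\sigma_1-\varepsilon$, while that of balanced truncation is at most $2\sigma_n$. For $\rho=0.126$ all $\chi_r$ are smaller than $1/6$. So the threshold $1/20$ in Theorem~\ref{thm:upper} cannot be raised to $1/6$, whatever constant is allowed in the error bound.

A large gap at the truncation order does not suffice either. Let $r\ge2$, let $\sigma_1>\dots>\sigma_r$ be close to $1$, and let $t_r=2/r$. Then $\chi_k$ is close to $k(r-k+2/r)\ge2$ for $1\le k\le r$, so $k(1)=0$. Theorem~\ref{thm:profile} gives systems for which $\cE_r(G)$ is at least about $r$, although balanced truncation has error at most $4/r$. Hence $w_r$ cannot be replaced by $1/\sigma_r$ in \eqref{eq:chi}.

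Finally let $n=2$, $r=1$ and $\chi=\sigma_2/\sigma_1<1/20$. In Lemma~\ref{lem:chain} either $1\notin\mathcal I$ and $z_0\ge\sigma_1$, or $z_1=\sigma_2$ and $1/z_0\le1/\sigma_2-4/\sigma_1$. Thus
\[
\liminf_{\delta\to0}\cE_1(G^{[\delta]})\ge\frac{2\sigma_2}{1-4\chi},
\]
whereas the bound \eqref{eq:upper} equals $2\sigma_2(1+5\chi+O(\chi^2))$. The leading constant $2$ in \eqref{eq:upper} is therefore sharp, and a correction of first order in $\chi_r$ is unavoidable.

\section{Conclusion}
Whether moment matching at the mirrored poles is guaranteed to reach the accuracy of balanced truncation is governed by the product $\chi_r$ of the discarded Hankel singular values' sum and the sum of the reciprocals of the retained ones. If $\chi_r<1/20$, a locally attracting fixed point of IRKA obeys the bound of balanced truncation up to a factor of two. If no $\chi_k$ with $1\le k\le r$ is below one, there are systems for which the error of every fixed point is comparable to that of the zero model. Balanced truncation itself need not interpolate in the closed right half-plane, even for arbitrarily small $\chi_r$.

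Two questions are left open. The optimal threshold in Theorem~\ref{thm:upper} lies between $1/20$ and $1/6$, and we do not know its value. Moreover, our convergence statement is local. We have not shown that IRKA reaches the accurate fixed point when it is started from the balanced truncation.

\end{document}
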